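# A Global Revenue Guarantee for Stochastic Approximation in Network Pricing with Tight Capacities and Concave Revenue Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kunnumkal and Topaloglu (2010) search for static prices on an airline network by stochastic approximation and prove convergence to the Kuhn Tucker points of a smoothed problem. Their result leaves open how much revenue such points earn. We bound this revenue. We take a fixed network with $\tau$ short time periods, capacities proportional to $\tau$, and independent and stationary requests. The revenue rates are smooth and strongly concave, the prices are bounded, and the price caps leave order $\sqrt\tau$ expected requests for each itinerary. If the deterministic approximation fills every flight leg, then every Kuhn Tucker point of the exact, unsmoothed problem earns within $O(\sqrt\tau)$ of the optimal dynamic pricing policy. A stochastic approximation algorithm for the exact problem attains this guarantee from any initial prices, almost surely in the limit and in expectation after $\tau^{9/4}$ iterations. The limit points of the original algorithm satisfy the same guarantee when its smoothing is sufficiently sharp and nearly one sided. If some legs are not filled, then our algorithm retains the guarantee by also choosing rates at which seats are withdrawn from sale. Without this option, a local maximum on a network with two legs can earn an arbitrarily small fraction of the optimal revenue, however large $\tau$ is.

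Deterministic approximations and simulation offer two ways to set prices on an airline network. A deterministic approximation replaces the requests by their expectations. It can be solved to optimality and its prices come with a revenue guarantee, but it ignores the risk of selling out. Simulation accounts for this risk by following stochastic gradients of the total expected revenue. This revenue is not concave, so the usual theory promises only a stationary point. Kunnumkal and Topaloglu (2010) take the second route. Their main result, Proposition 1, states that the iterates converge in probability to the set of Kuhn Tucker points of a smoothed problem, provided that this set is connected. In their experiments the final revenue hardly depends on the initial prices, but they warn that this need not be so in general.

This paper strengthens their conclusion from stationarity to near optimality. Under the assumptions listed in the abstract, we bound the revenue loss of an arbitrary price vector by a constant times the sum of three terms. These terms are $\sqrt\tau$, the number of seats that the deterministic approximation leaves unsold, and the violation of the Kuhn Tucker conditions. The second term vanishes when the capacities are tight, and stochastic approximation drives the third term to zero.

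Two obstacles stand in the way. The first is that poor prices can close itineraries long before departure, and closing one itinerary early can help another. We use an exact identity, which says that an additional time period has the same expected value wherever it is inserted. This identity rules out substantial early closures at a stationary point. The second obstacle is that, with indivisible seats, the opportunity cost of an itinerary need not be a sum over its legs. We show that the randomness in the requests restores enough additivity, and that the remaining error affects the revenue only through its square.

Bertsimas and de Boer (2005) and van Ryzin and Vulcano (2008) use simulation to tune booking limits, and Topaloglu (2008) does so for bid prices. The convergence results in the last two papers concern stationary points of smoothed problems. The general theory has advanced since then. Davis and Drusvyatskiy (2019) give rates for reaching approximately stationary points. Li and Milzarek (2022) prove that proximal stochastic gradient methods approach the stationary set almost surely, with no connectedness assumption. Thus, almost sure convergence to the Kuhn Tucker points follows from known arguments and we do not claim it as new. None of these results bounds the revenue at the limit.

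Global guarantees are available for problems with special structure. Kunnumkal and Topaloglu (2008) and Bhandari and Russo (2019) obtain them for base stock policies. The closest work to ours is by Chen, He, Hu and Ye (2022), who prove global convergence for a booking limit model on a network, and by Fatkhullin, He and Hu (2024), who develop a general theory. Both rely on a change of variables that makes the problem convex. Elmachtoub and Shi (2023) show that static pricing of a single reusable resource is a concave fractional program. These structures exclude suboptimal local maxima, which we show are present in network pricing.

For pricing on a network, Gallego and van Ryzin (1997) show that the prices from the deterministic approximation lose $O(\sqrt\tau)$. Jasin (2014) and Wang and Wang (2020) obtain smaller losses, under further conditions, by changing the prices over time. These guarantees apply to particular constructed policies. Our guarantee has the order of the first one, which static prices cannot improve in general. What is new, to our knowledge, is that it holds at every stationary point of the actual expected revenue.

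Under the assumptions above, which Section 1 states precisely, our contributions are as follows. 1) We prove that every Kuhn Tucker point loses $O(\sqrt\tau)$ when the deterministic approximation fills all legs, or when seats can be withdrawn. 2) We give an algorithm that needs no smoothing and bound the expected loss of each of its iterates. 3) We carry the limiting guarantee over to the algorithm of Kunnumkal and Topaloglu (2010), for tight capacities and sufficiently sharp, nearly one sided smoothing. 4) We show that, with slack capacity and no withdrawals, local optimality guarantees no positive fraction of the optimal revenue. Unlike the original convergence result, our revenue guarantee does not cover correlated arrivals or nonconcave revenue rates.

Section 1 sets up the problem and Section 2 introduces seat withdrawals. Section 3 derives the stochastic gradients and the identity mentioned above. Section 4 contains the algorithm and the main result. Section 5 gives examples that show the limits of the result, and Section 6 concludes. Supporting proofs are in the appendices.

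## 1 Problem Formulation

There are $m$ flight legs, indexed by $\mathcal L$, and $n$ itineraries, indexed by $\mathcal J$. Itinerary $j$ uses one seat on each leg in a nonempty set $\mathcal L_j$. We let $a_j$ be the incidence vector of $\mathcal L_j$, $A$ be the matrix with columns $a_j$, and $L=\max_j|\mathcal L_j|$. The initial capacities form an integer vector $c$. Each of the time periods $1,\dots,\tau$ brings at most one request. A request is served if all of its legs have a seat, and it is lost otherwise.

At price $p_j\in[0,\bar p_j]$, a request for itinerary $j$ arrives in a time period with probability $\lambda_j(p_j)$. The function $\lambda_j$ is continuous on $[0,\infty)$, strictly decreasing while it is positive, and tends to zero. We use $d_j=\lambda_j(p_j)$ as the decision variable. We write $P_j$ for the inverse of $\lambda_j$ and $r_j(d_j)=d_jP_j(d_j)$ for the revenue rate. With $\pi_j=\lambda_j(0)$ and $\eta_j=\lambda_j(\bar p_j)$, the feasible set is $\mathcal D=\prod_j[\eta_j,\pi_j]$. The probability of no request is $d_0=1-\sum_jd_j$.

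For capacities $x$ and a sequence of requests $\omega$, we let $Y_j(x,\omega)$ be the sales of itinerary $j$ and $R(x,\omega)=\sum_jp_jY_j(x,\omega)$ be the total revenue. We let $V(d)$ be the expectation of $R(c,\omega)$ over $\tau$ time periods when $p_j=P_j(d_j)$. The pricing problem is

$$\max_{d\in\mathcal D}V(d).\tag{1}$$

We measure the violation of its Kuhn Tucker conditions by

$$G(d)=\max_{d'\in\mathcal D}\nabla V(d)\cdot(d'-d),$$

which is nonnegative and vanishes exactly at the Kuhn Tucker points. We make the following assumptions.

**(M.1)** The requests in different time periods are independent and identically distributed, and $c_i\ge\rho\tau$ for all $i\in\mathcal L$ and some $\rho\in(0,1]$.

**(M.2)** Each $r_j$ is continuous on $[0,\pi_j]$ with $r_j(0)=0$. It is twice continuously differentiable on $(0,\pi_j]$ with $r_j''\le-\kappa<0$. The number $B$ bounds $P_j(d_j)$, $|r_j'(d_j)|$ and $d_j|r_j''(d_j)|$ on $[\eta_j,\pi_j]$.

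**(M.3)** The number $\eta=\min\{\min_j\eta_j,\ 1-\sum_j\pi_j\}$ is positive.

Our benchmark is the deterministic approximation

$$Z=\max\Big\{\tau\sum_jr_j(d_j)\ :\ \tau Ad\le c,\ \ 0\le d\le\pi\Big\}.\tag{2}$$

By Jensen's inequality, no dynamic pricing policy earns more than $Z$ in expectation (Gallego and van Ryzin, 1997). We fix an optimal solution $d^*$ and let $U_i=c_i-\tau(Ad^*)_i$ be the number of seats that it leaves unsold on leg $i$. Our bounds involve

$$U=\sum_iU_i\qquad\text{and}\qquad\mathcal E=\tau\max_j\eta_j+\frac1\eta\ \ge\ 2\sqrt\tau .$$

We call the capacities *tight* if $U=0$. We do not assume that problem (2) is nondegenerate.

Two quantities describe the network. The first is $H=1+(L-1)+\dots+(L-1)^{m-1}$. For the second, a nonzero vector in the subspace $\{(u,Au):u\in\Re^n\}$ is called *elementary* if its support is minimal. We scale elementary vectors to have coprime integer entries and let $\Delta$ be the largest of their $\ell_1$ norms.

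Throughout, $C$ denotes a positive number that may change from line to line and is bounded by a fixed polynomial in $m,n,H,\Delta,B,1/\kappa$ and $1/\rho$. In general, $H$ and $\Delta$ can be exponential in the size of the network. In a hub and spoke network, each itinerary uses at most one inbound and one outbound leg, so that $H\le m$. Moreover, $A$ is then totally unimodular, so that $\Delta\le m+n$, and $C$ is polynomial in the size of the network.

Statements about orders in $\tau$ refer to the *standard scaling*. In this scaling, the network, $\rho$, $\kappa$ and $B$ are fixed, $1-\sum_j\pi_j$ is bounded away from zero, and each $\eta_j$ is of order $\tau^{-1/2}$. We then have $\mathcal E=O(\sqrt\tau)$. Linear demand functions fit this scaling. Exponential demand functions have $B=O(\log\tau)$, which multiplies our bounds by a power of $\log\tau$.

## 2 Filling the Slack Capacity

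When the capacities are not tight, we can make them tight by allowing the airline to withdraw seats from sale at random times. We represent the withdrawals on a leg by a *filler*. This is an itinerary $j$ that uses only that leg and has $P_j=r_j=0$. Its request probability $d_j\in[\eta_j,\pi_j]$ is a decision variable like any other.

From now on, $\mathcal J$ may contain at most one filler for each leg. We call the other itineraries *ordinary* and denote their set by $\mathcal J_\circ$. Assumption (M.2) applies only to ordinary itineraries, whereas (M.1) and (M.3) include the fillers. We write $\|v\|_\circ$ for the Euclidean norm of $\{v_j:j\in\mathcal J_\circ\}$.

If every leg $i$ has a filler with $\pi_j=c_i/\tau$, then $Z$ is unchanged and we can choose $d^*$ with $U=0$. This construction does not require solving problem (2). It satisfies (M.3) provided that the time periods are short enough that $\sum_{j\in\mathcal J_\circ}\pi_j+\sum_ic_i/\tau<1$.

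The airline need not carry out the withdrawals. Let $y_j$ be the expected sales of itinerary $j$ under some $d\in\mathcal D$. Suppose that we delete the fillers and charge $P_j(y_j/\tau)$ for each ordinary itinerary. This price is at least $P_j(d_j)$ and may exceed the cap. The number $N_i$ of requests that use leg $i$ then has mean at most $c_i$ and variance at most $\tau$. Every lost request uses a leg that sells out, so at most $\sum_i[N_i-c_i]^+$ requests are lost. Hence these prices alone earn at least $V(d)-Bm\sqrt\tau$.

## 3 Stochastic Gradients of the Total Expected Revenue

We differentiate $V$ by inserting one request into a sample path, in the spirit of the virtual customers of Baccelli and Brémaud (1993). We fix $d$ and let $\omega$ be a sample path with $\tau-1$ time periods. For $t=1,\dots,\tau$, we let $x_t$ be the capacities that remain after its first $t-1$ time periods, starting from $c$. We define

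$$T_j=\big|\{t\le\tau:x_t\ge a_j\}\big|,\qquad\xi_j=R(c,\omega)-R(c-a_j,\omega).$$

Thus, $T_j$ is the time for which itinerary $j$ stays open and $\xi_j$ is its opportunity cost. A leg loses at most one seat per time period, so that $\rho\tau\le T_j\le\tau$. We write $\bar T_j$ and $\bar\xi_j$ for the expectations. Over $\tau$ time periods, the expected numbers of served and lost requests for itinerary $j$ are

$$y_j=d_j\bar T_j,\qquad z_j=d_j(\tau-\bar T_j).$$

Let $\omega^{tj}$ be obtained from $\omega$ by inserting a request for itinerary $j$ in position $t$. We claim that

$$R(c,\omega^{tj})-R(c,\omega)=\mathbf 1(t\le T_j)\,(p_j-\xi_j).\tag{3}$$

If $t>T_j$, then the new request is lost and nothing changes. If $t\le T_j$, then $x_t\ge a_j$, so the first $t-1$ decisions are the same whether we start from $c$ or from $c-a_j$. Serving the new request is therefore equivalent to collecting $p_j$ and removing $a_j$ at the start. This proves (3).

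Increasing $d_j$ changes the price of itinerary $j$. In each time period, it also moves probability from having no request to having a request for itinerary $j$. The product rule and (3) give

$$\partial_jV(d)=P_j'(d_j)\,y_j+\mathbb E\{T_j(p_j-\xi_j)\}=\mathbb E\big\{T_j\,(r_j'(d_j)-\xi_j)\big\}.\tag{4}$$

Thus, $n+1$ passes over one sample path give an unbiased gradient for the exact problem.

Equation (3) has a second consequence. If we insert an independent time period into $\omega$, then we obtain a sample path with $\tau$ time periods whose distribution does not depend on the position of the insertion. Hence $\sum_jd_j\mathbb E\{\mathbf 1(t\le T_j)(p_j-\xi_j)\}$ is the same for every $t$. At $t=1$, all of the indicators equal one. Subtracting the expression at $t$ from the expression at $1$ and adding over $t$, we obtain

$$\sum_jd_j\,\mathbb E\big\{(\tau-T_j)(p_j-\xi_j)\big\}=0.\tag{5}$$

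This identity holds at all prices. It says that, on average, the lost requests would have paid exactly their opportunity costs. At an interior stationary point, however, (4) makes each ordinary price exceed its opportunity cost by a markup. Comparing these two facts will bound the lost requests.

## 4 Stochastic Approximation Algorithm

The gradient in (4) leads to the following algorithm for problem (1).

**Algorithm 1**

**Step 1.** Pick any $d^1\in\mathcal D$ and set $k=1$.

**Step 2.** Simulate $\tau-1$ time periods under $d^k$, using new random numbers. Compute $T_j$, $\xi_j$ and $s_j^k=T_j\,(r_j'(d_j^k)-\xi_j)/\tau$ for all $j\in\mathcal J$.

**Step 3.** With a deterministic step size $\sigma^k\ge0$, set $d_j^{k+1}=\min\{\max\{d_j^k+\sigma^ks_j^k,\ \eta_j\},\ \pi_j\}$ for all $j\in\mathcal J$.

**Step 4.** Replace $k$ by $k+1$ and return to Step 2.

The next proposition is our main result.

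**Proposition 1** *Assume that* (M.1)–(M.3) *hold.*

*(a) Every $d\in\mathcal D$ satisfies*

$$Z-V(d)+\frac{\kappa\tau}4\,\|d-d^*\|_\circ^2\ \le\ C\,\big[\mathcal E+U+G(d)\big].\tag{6}$$

*(b) If $\sum_k\sigma^k=\infty$ and $\sum_k[\sigma^k]^2<\infty$, then, with probability one, every limit point $d$ of Algorithm* 1 *is a Kuhn Tucker point of problem* (1) *and satisfies $V(d)\ge Z-C[\mathcal E+U]$.*

*(c) If $\sigma^k=(\eta/\tau)^{1/6}k^{-2/3}$, then, for all $k\ge1$,*

$$Z-\mathbb E\{V(d^k)\}\le C\,\big[\mathcal E+U+\tau\,(\tau/\eta)^{1/6}k^{-1/3}\big].$$

*In particular, if $U=0$ in the standard scaling, then every Kuhn Tucker point loses $O(\sqrt\tau)$ against the optimal dynamic pricing policy. With the step sizes in part (c), so does $d^k$ in expectation for all $k\ge\tau^{9/4}$.*

**Proof** We fix $d\in\mathcal D$ and write $r_j'=r_j'(d_j)$, $\Gamma=\mathcal E+G(d)$ and $v=\tau d^*-y$. Appendices A, B and C establish the following three estimates as Propositions 4, 6 and 7.

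**(A.1)** We have $|\xi_j|\le C$ for all $j$ and $\big|\sum_jz_j(p_j-\bar\xi_j)\big|\le C\sqrt\tau$.

**(A.2)** We have $\sum_{j\in\mathcal J_\circ}d_jz_j\le C\,\Gamma$ and $\tau\sum_j(r_j'-\bar\xi_j)(d_j^*-d_j)\le C\,\Gamma$.

**(A.3)** We have $\big|\sum_jv_j\bar\xi_j\big|\le C\big[\sqrt\tau+U+\|v\|_\circ/\sqrt{\eta\tau}\,\big]$.

Let $Q=\|d-d^*\|_\circ$. Since $\tau\sum_jr_j(d_j)=V(d)+\sum_jp_jz_j$, strong concavity gives

$$Z-V(d)+\frac{\kappa\tau}2Q^2\le\tau\sum_jr_j'\,(d_j^*-d_j)+\sum_jp_jz_j .$$

Because $\tau(d_j^*-d_j)=v_j-z_j$, the right side equals

$$\tau\sum_j(r_j'-\bar\xi_j)(d_j^*-d_j)+\sum_jz_j(p_j-\bar\xi_j)+\sum_jv_j\bar\xi_j .$$

We apply (A.2), (A.1) and (A.3) to these three terms and use $\|v\|_\circ\le\tau Q+\|z\|_\circ$ to obtain

$$Z-V(d)+\frac{\kappa\tau}2Q^2\le C\Big[\Gamma+U+Q\sqrt{\tau/\eta}+\frac{\|z\|_\circ}{\sqrt{\eta\tau}}\Big].$$

Since $z_j\le\tau d_j$, (A.2) gives $\|z\|_\circ^2\le C\tau\Gamma$. As $1/\eta\le\Gamma$, the last term in the brackets is at most $C\sqrt{\Gamma/\eta}\le C\,\Gamma$. Finally, we have $CQ\sqrt{\tau/\eta}\le\kappa\tau Q^2/4+C^2/(\kappa\eta)$. Using $1/\eta\le\Gamma$ once more proves part (a).

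By (4) and (A.1), $s^k$ is a bounded and unbiased gradient of $V/\tau$. The function $V=\sum_jP_j(d_j)\,y_j$ is twice continuously differentiable on $\mathcal D$, because each $y_j$ is a polynomial in $d$. Proposition 8 in Appendix D then shows that, with probability one, every limit point has $G(d)=0$. Part (b) now follows from part (a). Appendix D also derives part (c) from part (a). $\Box$

Inequality (6) locates the Kuhn Tucker points as well. With $U=0$ in the standard scaling, their ordinary coordinates are all within $O(\tau^{-1/4})$ of those of $d^*$, whether or not these points form a connected set. By Section 2, we can arrange $U=0$ on any network with short enough time periods.

The guarantee also applies to the algorithm of Kunnumkal and Topaloglu (2010), with no change to its steps. In their smoothed problem, the customer in time period $t$ wants itinerary $j_t$ and has reservation price $q_t\ge0$, where $\mathbb P\{j_t=j,\ q_t\ge p\}=\lambda_j(p)$. The customer asks for the fraction $\theta(q_t-p_{j_t})$ of a ticket. The function $\theta$ increases from zero to one, and both $\theta$ and its derivative $\dot\theta$ are Lipschitz. At the start of each time period, every leg receives an independent amount of extra capacity that is uniform on $[0,\epsilon]$, with $\epsilon>0$. The customer is then served as far as the capacities allow.

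Their algorithm takes projected steps on $[0,\bar p]$ along the sample path gradient of the resulting revenue. We let $\tilde V(p)$ be the expectation of this revenue. Their Propositions 2, 3 and 4 show that the sample path gradient is bounded, that its mean is $\nabla\tilde V$, and that $\nabla\tilde V$ is Lipschitz.

**Proposition 2** *Assume that* (M.1)–(M.3) *hold, that there are no fillers, and that the customers in different time periods are independent. There exists $\delta>0$, depending on the problem data including $\tau$, with the following property. If $\epsilon\le\delta$, $\theta(0)\le\delta$ and $\theta(\delta)\ge1-\delta$, and the step sizes are as in Proposition* 1*(b), then, with probability one, every limit point $p$ of the algorithm of Kunnumkal and Topaloglu* (2010) *is a Kuhn Tucker point of the smoothed problem and satisfies*

$$V(\lambda(p))\ge Z-C\,[\mathcal E+U].$$

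The proof is in Appendix E. The revenue in Proposition 2 is the one earned in the actual system, with indivisible seats and no extra capacity. Any admissible $\theta$ meets the conditions after it is steepened and shifted slightly to the right. We do not quantify $\delta$, so we make no claim about the particular smoothing used in their experiments.

## 5 Limits of the Guarantee

Three examples show that neither $U$ nor the price caps can be dropped from Proposition 1, and that the order $\sqrt\tau$ cannot be reduced.

### 5.1 Slack Capacity

**Proposition 3** *For every $\varepsilon>0$, there is a family of problems in the standard scaling, with two legs, three itineraries, linear demand functions and no fillers, such that for all large $\tau$, problem* (1) *has a local maximizer $d$ with $V(d)\le\varepsilon\max_{d'\in\mathcal D}V(d')$.*

Appendix F gives the construction. A cheap connecting itinerary fills the first leg and takes most of the second leg, which it shares with a rare and expensive local itinerary. The first leg acts as a booking limit that protects the expensive itinerary. A third itinerary would make far better use of the second leg than the connecting itinerary does. In small amounts, however, it displaces expensive sales too often to be worthwhile, so local search does not promote it.

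### 5.2 Price Caps

Suppose that we allow $\eta_j=0$. Take two legs, each with capacity $\tau/100$. Itinerary 1 uses both legs and has $P_1(d_1)=1-4d_1$. Itineraries 2 and 3 use one leg each and have $P_j(d_j)=0.9\,(1-4d_j)$. Problem (2) fills both legs with the local itineraries, so that $U=0$ and $Z=1.8\times0.96\,\tau/100$.

Now fix $d_2=d_3=0$ and let $d_1$ maximize $V$. The function $V/\tau$ is bounded above by $P_1(d_1)\min\{d_1,1/100\}$ and converges to it uniformly. Hence $V\le Z/1.8$ and $d_1\to1/100$. All three itineraries have the same $T_j$ and the same $\xi_j$. Since $\partial_1V=0$, equation (4) gives $\partial_2V=\partial_3V=\bar T_1\,(0.9-r_1'(d_1))$. This is negative for large $\tau$ because $r_1'(1/100)=0.92$. We have found a Kuhn Tucker point with a loss linear in $\tau$, even though the capacities are tight.

### 5.3 Order of the Loss

Take one leg with capacity $\tau/8$ and one itinerary with $P(d)=1-2d$. We have $V(d)\le P(d)\min\{\tau d,\tau/8\}\le Z$. If $|d-1/8|\ge\tau^{-1/2}$, then the gap in the second inequality is at least of order $\sqrt\tau$. Otherwise, the central limit theorem gives a gap of this order in the first inequality. Thus, even the best static price falls short of $Z$ by order $\sqrt\tau$.

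## 6 Conclusions

We bounded the revenue at the limit points of stochastic approximation for network pricing. With independent and stationary requests, strongly concave revenue rates and tight capacities, every Kuhn Tucker point is within $O(\sqrt\tau)$ of the optimal dynamic pricing revenue in the standard scaling. An algorithm that needs no smoothing reaches this level in polynomially many iterations. Slack capacity can create arbitrarily poor local maxima, and one withdrawal rate per leg restores the guarantee. We have not shown convergence to an exact maximizer of problem (1). Since identity (5) relies on the time periods being interchangeable, demand that varies over time would need a further argument.

## A Appendix: Proposition 4

We use the notation of Section 3. We also let $\delta_j=\mathbb E|T_j-\bar T_j|$, and we let $X_i=x_{i\tau}$ be the number of seats left on leg $i$ at the end of $\omega$, with mean $\bar X_i$. Unit vectors are denoted by $e_i$ or $e_j$.

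**Proposition 4** *We have $|\xi_j|\le C$, $d_j\delta_j\le C\sqrt\tau$ and $\mathbb E|X_i-\bar X_i|\le C\sqrt\tau$ for all $i$ and $j$. Furthermore, $\big|\sum_jz_j(p_j-\bar\xi_j)\big|\le C\sqrt\tau$.*

We first show that the effect of one seat is bounded independently of the number of time periods. For $L=2$, the argument is the alternating path argument for greedy matching, as in Karp, Vazirani and Vazirani (1990).

**Lemma 5** *For all $x,x'\in\mathbb Z_+^m$ and every sequence $\omega$, we have $\|Y(x,\omega)-Y(x',\omega)\|_1\le H\|x-x'\|_1$. If leg $i$ has a seat left at the end when we start from $x$, then $Y(x+e_i,\omega)=Y(x,\omega)$.*

**Proof** Let $H_k$ be the supremum of $\|Y(x+e_i,\omega)-Y(x,\omega)\|_1$ over all $\omega$, $i$ and $x$ such that $x+e_i$ has at most $k$ positive components, with $H_0=0$. The two systems agree until the one with the extra seat serves a request, say for itinerary $j$, that the other cannot serve. At that moment, the smaller system has capacities $\tilde x\le x$ with $\tilde x_i=0$, and $i\in\mathcal L_j$. This proves the second statement.

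After this request, the capacities of the two systems are $\tilde x$ and $\tilde x+e_i-a_j\le\tilde x$. These vectors are joined by at most $L-1$ unit steps through vectors with at most $k-1$ positive components. Hence $H_k\le1+(L-1)H_{k-1}$, so that $H_m\le H$. Joining $x$ to $x'$ by unit steps proves the first statement. $\Box$

We now prove Proposition 4. Lemma 5 gives $|\xi_j|\le BLH$.

Changing the request in one time period changes the capacities after that time period by at most $2L$ in $\ell_1$ norm. By Lemma 5, it changes each $Y_j$ by at most $2+2LH$. By the Efron-Stein inequality (Steele, 1986), a function of at most $\tau$ independent variables that changes by at most $b$ when one variable changes has variance at most $\tau b^2/2$. Thus, the sales over either $\tau-1$ or $\tau$ time periods have standard deviations at most $C\sqrt\tau$. Since $X=c-AY(c,\omega)$, the bound for $X_i$ follows.

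Next, we append one time period to $\omega$ and let $Y_j$ be the sales over all $\tau$ time periods. The difference $Y_j-d_jT_j$ is the sum of the $\tau$ martingale differences

$$\mathbf 1(x_t\ge a_j)\,\big[\mathbf 1(\text{the request in time period }t\text{ is for }j)-d_j\big].$$

Its variance is at most $\tau$. Therefore, $d_jT_j$ has standard deviation at most $C\sqrt\tau$, which bounds $d_j\delta_j$.

Finally, (5) can be written as $\sum_jz_j(p_j-\bar\xi_j)=\sum_jd_j\mathbb E\{(T_j-\bar T_j)(p_j-\xi_j)\}$. The right side is at most $C\sum_jd_j\delta_j\le C\sqrt\tau$ in absolute value. $\Box$

## B Appendix: Proposition 6

**Proposition 6** *With $\Gamma=\mathcal E+G(d)$, we have $\sum_{j\in\mathcal J_\circ}d_jz_j\le C\,\Gamma$ and $\tau\sum_j(r_j'-\bar\xi_j)(d_j^*-d_j)\le C\,\Gamma$.*

**Proof** Let $g_j=\partial_jV(d)/\bar T_j$. By (4), we have $g_j-(r_j'-\bar\xi_j)=\mathbb E\{(T_j-\bar T_j)(r_j'-\xi_j)\}/\bar T_j$. Since $\bar T_j\ge\rho\tau$, it follows that

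$$|g_j|\le C,\qquad|g_j-(r_j'-\bar\xi_j)|\le C\,\delta_j/\tau.\tag{7}$$

As $\mathcal D$ is a box, $G(d)$ is the sum of the nonnegative numbers $\max_{d_j'\in[\eta_j,\pi_j]}\partial_jV(d)(d_j'-d_j)$. Hence $\tau\sum_jg_j(d_j'-d_j)\le G(d)/\rho$ for all $d'\in\mathcal D$. Any $d'\in[0,\pi]$ can be moved into $\mathcal D$ by raising each coordinate $j$ by at most $\eta_j$. Therefore,

$$\tau\sum_jg_j\,(d_j'-d_j)\le C\,\Gamma\qquad\text{for all }d'\in[0,\pi].\tag{8}$$

We first take $d'=y/\tau$ in (8), which gives $-\sum_jz_jg_j\le C\,\Gamma$. By Proposition 4, $z_j\delta_j/\tau\le d_j\delta_j\le C\sqrt\tau$. Since $\sqrt\tau\le\Gamma$, (7) yields $\sum_jz_j(\bar\xi_j-r_j')\le C\,\Gamma$. Adding the last estimate in Proposition 4, we obtain

$$\sum_jz_j\,(p_j-r_j')\le C\,\Gamma .$$

A filler has $p_j-r_j'=0$. For an ordinary itinerary, strong concavity gives $0=r_j(0)\le r_j(d_j)-d_jr_j'-\kappa d_j^2/2$, so that

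$$p_j-r_j'\ge\kappa\,d_j/2.\tag{9}$$

This proves the first claim.

We next show that $\delta_j\le C\,\Gamma$ for all $j$. Let $S_i=|\{t\le\tau:x_{it}\ge1\}|$, so that $T_j=\min_{i\in\mathcal L_j}S_i$. For each leg $i$, we find a number $s_i$ with $\mathbb E|S_i-s_i|\le C\,\Gamma$. At least one of the following cases applies.

**Case 1.** Every itinerary that uses leg $i$ has $d_j\le\rho/(2n)$. The number of requests that use this leg has mean and variance at most $\rho\tau/2$. By Chebyshev's inequality, it reaches $c_i\ge\rho\tau$ with probability at most $2/(\rho\tau)$. Thus, $\mathbb E\{\tau-S_i\}\le2/\rho$ and we take $s_i=\tau$.

**Case 2.** An ordinary itinerary $j$ that uses leg $i$ has $d_j>\rho/(2n)$. By the first claim, $\mathbb E\{\tau-S_i\}\le\tau-\bar T_j=d_jz_j/d_j^2\le C\,\Gamma$. We again take $s_i=\tau$.

**Case 3.** Leg $i$ has a filler $j$ with $d_j>\rho/(2n)$. Then $S_i=T_j$ and Proposition 4 gives $\delta_j\le C\sqrt\tau$. We take $s_i=\bar T_j$.

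It follows that $\delta_j\le2\,\mathbb E|T_j-\min_{i\in\mathcal L_j}s_i|\le2\sum_{i\in\mathcal L_j}\mathbb E|S_i-s_i|\le C\,\Gamma$. Taking $d'=d^*$ in (8) and using (7) proves the second claim. $\Box$

## C Appendix: Proposition 7

**Proposition 7** *With $v=\tau d^*-y$, we have $|v\cdot\bar\xi|\le C\big[\sqrt\tau+U+\|v\|_\circ/\sqrt{\eta\tau}\,\big]$.*

**Proof** If $\rho\tau<2(\Delta+1)$, then $\tau\le C$, and the result follows from $|v_j|\le\tau$ and $|\bar\xi_j|\le C$. We therefore assume that $\rho\tau\ge2(\Delta+1)$. For $u\in\mathbb Z^n$ with $\|u\|_1\le\Delta+1$, we define $F(u)=\mathbb E\{R(c-Au,\omega)\}$. For $u$ in the set $\mathcal B=\{u\in\mathbb Z^n:\|u\|_1\le\Delta\}$, we define $D_j(u)=F(u)-F(u+e_j)$, so that $D_j(0)=\bar\xi_j$.

We begin by showing that $F$ is almost affine on $\mathcal B$. Let $t_0=\lfloor\rho\tau/2\rfloor\ge\rho\tau/4$. All capacities that appear in the definition of $F$ are at least $t_0$, so every request in the first $t_0$ time periods is served. Let $N\in\mathbb Z^n$ count these requests by itinerary, and let $N_0$ count the time periods among them with no request. Conditioning on $N$, we can write $D_j(u)=\mathbb E\{f_j(N+u)\}$. Here, $f_j(\nu)$ is the expected difference between the revenues from the later time periods under capacities $c-A\nu$ and $c-A\nu-a_j$. We set $f_j(\nu)=0$ if the second vector has a negative entry. Lemma 5 gives $|f_j|\le BLH$.

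For any bounded function $h$ and any itinerary $l$, symmetry among the time periods gives

$$\mathbb E\Big\{h(N)\,\frac{N_l}{t_0d_l}\Big\}=\mathbb E\Big\{h(N+e_l)\,\frac{N_0}{t_0d_0}\Big\}.$$

Indeed, both sides equal $\mathbb E\{h(N'+e_l)\}$, where $N'$ counts the requests in $t_0-1$ time periods. Each of the two fractions has mean one and variance at most $1/(t_0\eta)$. Therefore,

$$|\mathbb E\{h(N+e_l)\}-\mathbb E\{h(N)\}|\le2\sup|h|/\sqrt{t_0\eta}.$$

Taking $h=f_j(\cdot+u)$, we see that $D_j$ changes by at most $C/\sqrt{\eta\tau}$ between neighboring points of $\mathcal B$. Every $u\in\mathcal B$ is joined to zero by $\|u\|_1$ unit steps within $\mathcal B$. Hence $|D_j(u)-\bar\xi_j|\le C/\sqrt{\eta\tau}$ on $\mathcal B$. Adding the increments of $F$ along the same path gives

$$\big|F(0)-F(u)-u\cdot\bar\xi\,\big|\le C/\sqrt{\eta\tau}\qquad\text{for all }u\in\mathcal B.\tag{10}$$

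Now let $(u,Au)$ be an elementary vector. We join $c$ to $c-Au$ by at most $\Delta$ unit steps, each on a leg $i$ with $(Au)_i\ne0$. Each step compares capacities $x$ and $x+e_i$ with $\|x-c\|_1\le\Delta$. By Lemma 5, the step changes the revenue by at most $BH$, and only if leg $i$ ends with no seats when we start from $x$. In that event, Lemma 5 also gives $X_i\le K$, where $K=(1+H)\Delta$. Thus,

$$|F(0)-F(u)|\le C\sum_{i:(Au)_i\ne0}\mathbb P\{X_i\le K\}.\tag{11}$$

Suppose that $u$ is supported on fillers. Since each leg has at most one filler, minimality of the support forces $u=\pm e_j$. In this case, $|u\cdot\bar\xi|=|F(0)-F(e_j)|$, and we apply (11) to $e_j$ without using (10). In all other cases, we combine (10) and (11). Every elementary vector therefore satisfies

$$|u\cdot\bar\xi|\le\frac{C\,\mathbf 1(\|u\|_\circ>0)}{\sqrt{\eta\tau}}+C\sum_{i:(Au)_i\ne0}\mathbb P\{X_i\le K\}.\tag{12}$$

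By Lemma 9 in Appendix G, we can write $(v,Av)=\sum_q\gamma_q\,(u^q,Au^q)$ with at most $m+n$ elementary vectors, positive coefficients and no cancellation in any coordinate. The nonzero entries of elementary vectors are integers. Hence $\gamma_q\le|v_j|$ whenever $u_j^q\ne0$, and $\gamma_q\le|(Av)_i|$ whenever $(Au^q)_i\ne0$. By (12),

$$|v\cdot\bar\xi|\le\frac{C\,\|v\|_\circ}{\sqrt{\eta\tau}}+C\sum_i|(Av)_i|\ \mathbb P\{X_i\le K\}.$$

We have $(Av)_i=(c-Ay)_i-U_i$. The quantity $(c-Ay)_i$ is the expected number of seats left after $\tau$ time periods, which lies in $[0,\bar X_i]$. Thus, $|(Av)_i|\le\bar X_i+U_i$. Finally, Proposition 4 gives

$$\bar X_i\,\mathbb P\{X_i\le K\}\le K+\mathbb E|X_i-\bar X_i|\le C\sqrt\tau,$$

which completes the proof. $\Box$

## D Appendix: Proposition 8

The next proposition is known. Its inequality is due to Davis and Drusvyatskiy (2019), and its convergence statement is essentially Corollary 3.6 in Li and Milzarek (2022). We include a short proof for completeness.

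Let $f$ have an $S$-Lipschitz gradient on a compact box $\mathcal Z$. Let $d^{k+1}$ be the projection of $d^k+\sigma^ks^k$ on to $\mathcal Z$, where $\|s^k\|\le M$ and the mean of $s^k$ given the past is $\nabla f(d^k)$. We define

$$\phi(d)=\max_{d'\in\mathcal Z}\big\{f(d')-S\|d'-d\|^2\big\}.$$

The maximand is strongly concave, so the maximizer $\hat d$ is unique and continuous in $d$. We let $w(d)=2S\|\hat d-d\|$.

**Proposition 8** *We have*

$$\mathbb E\{\phi(d^{k+1})\}\ge\mathbb E\{\phi(d^k)\}+\tfrac12\,\sigma^k\,\mathbb E\{w(d^k)^2\}-SM^2[\sigma^k]^2.\tag{13}$$

*If $\sum_k\sigma^k=\infty$ and $\sum_k[\sigma^k]^2<\infty$, then, with probability one, every limit point of $\{d^k\}$ is a Kuhn Tucker point for maximizing $f$ over $\mathcal Z$.*

**Proof** The optimality condition for $\hat d$ is

$$\nabla f(\hat d)\cdot(d'-\hat d)\le2S\,(\hat d-d)\cdot(d'-\hat d)\qquad\text{for all }d'\in\mathcal Z.\tag{14}$$

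Taking $d'=d$ and using the Lipschitz property gives $\nabla f(d)\cdot(\hat d-d)\ge S\|\hat d-d\|^2$. Since projection does not increase distances,

$$\phi(d^{k+1})\ge f(\hat d^k)-S\|\hat d^k-d^k-\sigma^ks^k\|^2\ge\phi(d^k)+2S\sigma^k\,s^k\cdot(\hat d^k-d^k)-SM^2[\sigma^k]^2 .$$

Taking expectations proves (13). As $\phi$ is bounded, $\sum_k\sigma^kw(d^k)^2$ is finite with probability one.

Given $\varepsilon>0$, we choose $\gamma>0$ so that $w$ changes by at most $\varepsilon$ over distances up to $M\gamma$. If $w(d^k)>2\varepsilon$, then $w(d^l)>\varepsilon$ for all $l\ge k$ with $\sigma^k+\dots+\sigma^{l-1}\le\gamma$. These indices contribute at least $\gamma\varepsilon^2$ to the tail of the convergent series, so this can happen for only finitely many $k$. Hence $w(d^k)\to0$. At any limit point we have $\hat d=d$, and (14) becomes the Kuhn Tucker condition. $\Box$

We now prove part (c) of Proposition 1. Fatkhullin, He and Hu (2024) obtain the rate $k^{-1/3}$ for the function $\phi$ under hidden convexity. Here, (6) takes the place of that assumption.

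By concavity and $r_j(\pi_j)=0$, we have $r_j\le B$, so that $Z\le nB\tau$. If $\eta<1/\tau$, then $\mathcal E>\tau$ and the claim is immediate. We therefore assume that $\eta\ge1/\tau$ and let $\beta=\sqrt{\tau/\eta}\ge1/\eta$.

We take $f=V/\tau$ and $\mathcal Z=\mathcal D$. We can choose $M\le C$ to bound both $\|s^k\|$ and $\|\nabla f\|$. To find $S$, we differentiate $\partial_jf=\mathbb E\{T_j(r_j'-\xi_j)\}/\tau$ with respect to $d_l$. The term $r_j'$ contributes at most $B/\eta$. The price $p_l$ inside $\xi_j$ contributes at most $LH|P_l'|\le2BLH/\eta$, because $P_l'=(r_l'-P_l)/d_l$. The distribution of $\omega$ contributes

$$\mathbb E\Big\{\frac{T_j(r_j'-\xi_j)}\tau\Big[\frac{N_l}{d_l}-\frac{N_0}{d_0}\Big]\Big\},$$

where $N_l$ and $N_0$ count the time periods of $\omega$ with a request for $l$ and with no request. The expression in square brackets has second moment $(\tau-1)(1/d_l+1/d_0)\le2\beta^2$. Thus, we can choose $S$ with $\beta\le S\le C\beta$.

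The diameter of $\mathcal D$ is at most one, so (14) gives $G(\hat d)\le\tau\,w(d)$. Let $C_1$ be the constant in (6) and $b=(Z-C_1[\mathcal E+U])/\tau$. Applying (6) at $\hat d$, we obtain

$$b-\phi(d)=b-f(\hat d)+S\|\hat d-d\|^2\le(C_1+\tfrac12)\,w(d).$$

Let $u_k=\beta^{-1/3}\,[b-\mathbb E\{\phi(d^k)\}]$. Since $\sigma^k=\beta^{-1/3}k^{-2/3}$, (13) and Jensen's inequality give a constant $C_2$, of the same kind as $C$, such that $u_1\le C_2$ and

$$u_{k+1}\le u_k-k^{-2/3}\,([u_k]^+)^2/C_2+C_2\,k^{-4/3}.$$

We show by induction that $u_k\le4C_2k^{-1/3}$. If $u_k\le2C_2k^{-1/3}$, then $u_{k+1}\le3C_2k^{-1/3}\le4C_2(k+1)^{-1/3}$. Otherwise, the induction hypothesis gives $u_{k+1}\le4C_2k^{-1/3}-3C_2k^{-4/3}\le4C_2(k+1)^{-1/3}$.

Finally, $f$ is $M$-Lipschitz, so that $\phi\le f+M^2/(4S)$. We have $\tau M^2/(4S)\le C\sqrt\tau\le C\,\mathcal E$. Therefore, $Z-\mathbb E\{V(d^k)\}\le C[\mathcal E+U]+4C_2\,\tau\beta^{1/3}k^{-1/3}$, as claimed. $\Box$

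## E Appendix: Proposition 2

We fix the problem data. In this appendix, $o(1)$ denotes a quantity that vanishes as $\delta\to0$, uniformly over $p\in[0,\bar p]$ and over all $\theta$ and $\epsilon$ that satisfy the conditions of Proposition 2. We first show that

$$\partial_j\tilde V(p)=\lambda_j'(p_j)\,\partial_jV(\lambda(p))+o(1).\tag{15}$$

Inequality (9) holds on all of $(0,\pi_j]$ and gives $P_j'\le-\kappa/2$. Hence $|\lambda_j'|\le2/\kappa$, where we set $\lambda_j'=0$ outside the range of $P_j$. Since $\eta_j>0$, the function $\lambda_j'$ is continuous and negative on $[0,\bar p_j+\delta]$ for small $\delta$.

Given the itineraries that the customers want, the smoothed sales are finite compositions of linear functions and minima of the requested fractions and the extra capacities. The sales and the revenue are therefore Lipschitz in these arguments, with a modulus that does not depend on $p$, $\theta$ or $\epsilon$. They coincide with the exact sales and revenue when the fractions are $\mathbf 1(q_t\ge p_{j_t})$ and there is no extra capacity. The fraction $\theta(q_t-p_{j_t})$ is within $\delta$ of this indicator unless $0\le q_t-p_{j_t}\le\delta$, which has probability at most $2n\delta/\kappa$. In particular, the expected smoothed sales satisfy $\tilde y_j=y_j+o(1)$.

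Let $h_{tj}(u)$ be the expected smoothed revenue when the customer in time period $t$ wants itinerary $j$ and asks for the fraction $u$. The same comparison and (3) give

$$h_{tj}(1)-h_{tj}(0)=\mathbb E\{\mathbf 1(t\le T_j)(p_j-\xi_j)\}+o(1).\tag{16}$$

For fixed $u\in(0,1)$, ties in the minima have probability zero because of the extra capacities. Thus, $h_{tj}$ can be differentiated under the expectation and $h_{tj}'$ is uniformly bounded. Since the sample path gradient is unbiased, the chain rule gives

$$\partial_j\tilde V(p)=\tilde y_j+\sum_{t=1}^\tau\int h_{tj}'(\theta(q))\,\dot\theta(q)\,\lambda_j'(p_j+q)\,dq .$$

The function $\dot\theta$ is a probability density with mass at least $1-2\delta$ on $[0,\delta]$. Replacing $\lambda_j'(p_j+q)$ by $\lambda_j'(p_j)$ therefore changes each integral by $o(1)$, and the resulting integral equals $\lambda_j'(p_j)[h_{tj}(1)-h_{tj}(0)]$. Now (16) and (4) give (15).

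Let $p$ be a Kuhn Tucker point of the smoothed problem and $d=\lambda(p)$. For any $p'\in[0,\bar p]$ and $d'=\lambda(p')$, the number $(d_j'-d_j)/\lambda_j'(p_j)$ has the sign of $p_j'-p_j$. Hence $\partial_j\tilde V(p)\,(d_j'-d_j)/\lambda_j'(p_j)\le0$ for all $j$. As $\lambda_j'$ is bounded away from zero on $[0,\bar p_j]$, (15) gives $G(d)=o(1)$.

We choose $\delta$ so that $G(d)\le1\le\mathcal E$ at all such points. Then (6) gives $V(d)\ge Z-C[\mathcal E+U]$. By Proposition 8 with $f=\tilde V$ and $\mathcal Z=[0,\bar p]$, with probability one, every limit point of the algorithm is such a point. $\Box$

## F Appendix: Proposition 3

Itinerary 1 uses both legs, whereas itineraries 2 and 3 use only leg 2. For a small angle $\varphi>0$ and a small number $\nu>0$, we set

$$s=\sin\varphi,\quad\chi=\cos\varphi,\quad b_1=\nu\chi^2,\quad b_2=\nu s^2,\quad f_1=s^{3/2},\quad f_2=1+f_1,\quad\bar f=f_1+s^2 .$$

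Thus, $b_1+b_2=\nu$ and $b_1f_1+b_2f_2=\nu\bar f$. The capacities are $c_1=\lfloor b_1\tau\rfloor$ and $c_2=\lfloor\nu\tau\rfloor$, and $\eta_j=\tau^{-1/2}$ for all $j$. We will choose the demand functions so that there is a local maximizer near $(b_1,b_2,0)$.

**The loss function.** For $w\in\Re^2$, we define

$$\psi(w)=\Big[\min\Big\{\frac{w_1+w_2}\nu,\ \frac{w_2}{b_2}\Big\}\Big]^+,\qquad\ell(w)=f_1\max\{w_1,\,b_1\psi(w)\}+f_2\,b_2\,\psi(w).$$

Let $W$ be normal with mean zero and covariance $\operatorname{diag}(b)-bb^\top$, where $b=(b_1,b_2)$. Let $\Phi(w)=\mathbb E\{\ell(w+W)\}$ and $\mu=\nabla\Phi(0)$. We claim that, for small $\varphi$ and then small $\nu$,

$$\nabla^2\Phi(0)\text{ is positive definite},\qquad\mu_1<\tfrac34f_1,\qquad\tfrac s8<\mu_2<\tfrac34f_2.\tag{17}$$

In the coordinates $u_j=w_j/\sqrt{b_j}$, the function $\ell/\sqrt\nu$ does not depend on $\nu$. It is continuous and is linear on four sectors, with the following gradients.

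| Polar angle of $u$ | Gradient |
|---|---|
| $(-\pi/2,\ 0)$ | $(f_1\chi,\ 0)$ |
| $(0,\ \varphi)$ | $(f_1\chi,\ f_2s)$ |
| $(\varphi,\ \varphi+\pi/2)$ | $(\bar f\chi,\ \bar fs)$ |
| $(\varphi+\pi/2,\ 3\pi/2)$ | $(0,\ 0)$ |

In these coordinates, the covariance of $W$ tends to the identity as $\nu\to0$. The derivatives of a Gaussian convolution of a Lipschitz function are continuous in a nonsingular covariance. It is therefore enough to verify (17) with the identity covariance. Averaging the gradients over the sectors and returning to the original coordinates gives

$$\mu_1=f_1\Big(\frac14+\frac\varphi{2\pi}\Big)+\frac{\bar f}4,\qquad\mu_2=f_2\,\frac\varphi{2\pi}+\frac{\bar f}4 .$$

We have $\mu_2>s/(2\pi)$, while $\mu_1/f_1\to1/2$ and $\mu_2\to0$ as $\varphi\to0$. This proves the inequalities in (17).

The Hessian in $u$ is a sum over the four boundary rays. Each ray contributes the jump in the normal derivative, times the outer product of its unit normal with itself, times the integral $1/(2\sqrt{2\pi})$ of the Gaussian density along the ray. Up to a positive factor, the Hessian is

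$$f_1\chi\begin{pmatrix}1&0\\0&0\end{pmatrix}+f_2s\begin{pmatrix}0&0\\0&1\end{pmatrix}-s\chi\begin{pmatrix}s^2&-s\chi\\-s\chi&\chi^2\end{pmatrix}+\bar f\begin{pmatrix}\chi^2&s\chi\\s\chi&s^2\end{pmatrix}.$$

As $s\to0$, the diagonal entries are $(2+o(1))s^{3/2}$ and $(1+o(1))s^{5/2}$, and the off diagonal entry is $(1+o(1))s^2$. The determinant is $(1+o(1))s^4>0$, which proves (17).

**The demand functions.** We fix $\varphi$ and $\nu<1/12$ so that (17) holds and $64\sqrt s<\varepsilon$. We let

$$P_j(d_j)=f_j-(f_j-\mu_j)\,\frac{d_j-b_j}{b_j}\quad\text{for }j=1,2,\qquad P_3(d_3)=\frac s8\Big(1-\frac{d_3}\nu\Big).$$

For $j=1,2$, we have $r_j'(b_j)=\mu_j$, and (17) gives $\pi_j\le5b_j$. Hence $\sum_j\pi_j\le6\nu<1/2$, and this family is in the standard scaling.

**The limiting objective.** We use the coordinates

$$d_1=b_1+\frac{w_1}{\sqrt\tau},\qquad d_2=b_2+\frac{w_2-w_3}{\sqrt\tau},\qquad d_3=\frac{w_3}{\sqrt\tau}.$$

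On bounded sets and for large $\tau$, the only restriction is $w_3\ge1$. We claim that, uniformly on compact sets,

$$\frac{V(d)-\tau\nu\bar f}{\sqrt\tau}\ \to\ \mu_1w_1+\mu_2w_2-\Phi(w_1,w_2)-\Big(\mu_2-\frac s8\Big)w_3.\tag{18}$$

It is enough to prove this along an arbitrary convergent sequence of coordinates. Expanding $\tau\sum_jr_j(d_j)$ gives the linear terms. It remains to show that the expected revenue from the lost requests, divided by $\sqrt\tau$, tends to $\Phi(w_1,w_2)$.

Let $N_j(t)$ count the requests for itinerary $j$ in the first $t$ time periods. Let $\hat t$ be the first $t$ with $\min\{N_1(t),c_1\}+N_2(t)+N_3(t)\ge c_2$, or $\hat t=\tau$ if there is none. The sales of the three itineraries are $\min\{N_1(\hat t),c_1\}$, $N_2(\hat t)$ and $N_3(\hat t)$. By the central limit theorem,

$$\frac1{\sqrt\tau}\big(N_1(\tau)-c_1,\ \ N_2(\tau)+N_3(\tau)-c_2+c_1\big)\ \Rightarrow\ \hat W=(w_1,w_2)+W .$$

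Setting $b_3=0$, the law of large numbers gives $[N_j(\tau)-N_j(\tau-\lfloor q\sqrt\tau\rfloor)]/\sqrt\tau\to b_jq$ in probability, uniformly over bounded $q\ge0$.

Thus, at time $\tau-\lfloor q\sqrt\tau\rfloor$, the scaled excess over $c_2$ in the definition of $\hat t$ converges to $\min\{\hat W_1-b_1q,0\}+\hat W_2-b_2q$. This function is strictly decreasing in $q$, and the positive part of its root is $\psi(\hat W)$. Hence $(\tau-\hat t)/\sqrt\tau\Rightarrow\psi(\hat W)$, jointly with the limits above. The scaled numbers of lost requests then converge to $\max\{\hat W_1,b_1\psi(\hat W)\}$, $b_2\psi(\hat W)$ and zero. The scaled lost revenue therefore converges in distribution to $\ell(\hat W)$.

The total number of lost requests is at most $[N_1(\tau)-c_1]^++[\sum_jN_j(\tau)-c_2]^+$, whose second moment is $O(\tau)$. By uniform integrability, the expectations converge as well, which proves (18).

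**The local maximizer.** By (17), the right side of (18) has a strict local maximum at $(0,0,1)$ subject to $w_3\ge1$. We fix a small closed ball around this point on whose feasible part it is the unique maximizer. By uniform convergence, for all large $\tau$, the maximum of $V$ over the feasible part of the ball is attained away from the bounding sphere. This gives a local maximizer of problem (1), with revenue $(1+o(1))\,\tau\nu\bar f$.

In contrast, the feasible point $(\eta_1,\eta_2,\nu/2)$ earns $(1+o(1))\,\tau\nu s/32$ by the law of large numbers. The ratio of these two revenues tends to $32\bar f/s\le64\sqrt s<\varepsilon$. $\Box$

## G Appendix: Elementary Vectors in Rockafellar (1969)

A vector $u$ *conforms* to a vector $v$ if $u_l\,v_l>0$ whenever $u_l\ne0$. Appendix C uses the following result of Rockafellar (1969).

**Lemma 9** *Every nonzero vector $v$ in a subspace of $\Re^N$ is a linear combination, with positive coefficients, of at most $N$ elementary vectors of that subspace, each of which conforms to $v$.*
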